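# Failure of Strong Convergence for Linear Proximal Point and Split Feasibility Iterations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the proximal point algorithm with constant step size converges strongly when the monotone operator is linear. We show that this fails for the resolvent $(J+\lambda B)^{-1}J$ in every uniformly convex smooth Banach space that is not near-Hilbert. It also fails in every uniformly convex smooth space with a 1-complemented subspace isometric to $\ell_2(X)$, where $X$ is not a Hilbert space. In both cases, one nuclear linear monotone operator and one starting point give weak but not strong convergence, for all step sizes below a prescribed bound with divergent sum. Thus, for $1<p<\infty$ and $X\ne\{0\}$ uniformly convex and smooth, the linear strong convergence theorem holds in $\ell_p(X)$ only if this is a Hilbert space. As an application, the shrinking projection step in the split feasibility algorithm of Liu–Chang–Zuo–Li cannot be omitted without losing strong convergence, even for linear data.

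*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47J25, 46B07, 46C15.

*Keywords.* Proximal point algorithm; linear monotone operator; strong convergence; split feasibility problem; finite representability.

## 1. Introduction

Given closed convex sets $C,Q$ and a linear map $A$, the split feasibility problem of Censor and Elfving [1] asks for a point
$$x^*\in C\quad\text{with}\quad Ax^*\in Q.\tag{1.1}$$
A closely related model is the inclusion
$$0\in Bx^*,\tag{1.2}$$
where $B$ is maximal monotone on a Hilbert space. If (1.2) is solvable, the proximal point algorithm $x_{n+1}=(I+\lambda B)^{-1}x_n$ converges weakly [2, 3]. Rockafellar asked whether it converges strongly. Güler [4] showed that it need not; see [5, 6] for later examples. Such examples are necessarily nonlinear, because the convergence is strong when $B$ is linear or merely odd. The same holds for odd m-accretive operators in uniformly convex spaces [7, 8].

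Takahashi, Xu and Yao [9] combined (1.1) and (1.2) in the problem
$$0\in Bx^*\quad\text{and}\quad Lx^*\in F(T),\tag{1.3}$$
where $L$ is bounded and linear and $F(T)$ is the fixed point set of a nonexpansive map. Liu, Chang, Zuo and Li [10] treated (1.3) for $B:E_1\to2^{E_1^*}$, with $E_1$ 2-uniformly convex and 2-uniformly smooth. From $x_n$ they compute
$$\begin{cases}z_n=J_1^{-1}\big(J_1x_n+\gamma L^*J_2(P_{F(T)}-I)Lx_n\big),\\ y_n=J_1^{-1}\big[(1-\alpha_n)J_1z_n+\alpha_nJ_1J^B_\lambda z_n\big],\end{cases}\tag{1.4}$$
where $J_1,J_2$ are duality mappings and $J_\lambda^B=(J_1+\lambda B)^{-1}J_1$. They obtain $x_{n+1}$ by projecting $x_1$ onto a shrinking set, which gains two constraints at each step, and they prove strong convergence. For $T=I$, the cheaper choice $x_{n+1}=y_n$ is the relaxed proximal point algorithm. Its weak convergence was proved in [11] under weak sequential continuity of the duality mapping. A strongly convergent hybrid version is given in [12].

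For linear data in Hilbert spaces, with constant parameters, the shrinking projection is unnecessary [8]. One might expect the same in Banach spaces, since iterated Tikhonov regularization of linear equations converges strongly in uniformly convex spaces [13].

This paper shows that the expectation is false. Theorem 3.1 gives a *linear* counterexample in every infinite-dimensional $L_p$ space with $1<p<\infty$, $p\neq2$, under every equivalent uniformly convex smooth norm. It also gives one in certain arbitrarily small renormings of $\ell_2$ that satisfy the hypotheses of [10]. We know of no earlier linear counterexample.

The operator is a sum of slower and slower damped rotations, together with a positive symmetric part. The non-Euclidean part of the norm couples each rotation to the next. This coupling passes almost all of the energy on before the algorithm can dissipate it. The design is inspired by the resonant energy cascades of [14] and the seeded transfers of [15], and its energy balance is of Manley–Rowe type [16]. No result of these three papers is used.

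## 2. Preliminaries

All spaces are real. Let $E$ be uniformly convex and smooth. The normalized duality mapping $J:E\to E^*$, defined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is then a bijection, and $E^*$ is uniformly smooth. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$.

A bounded linear operator $B:E\to E^*$ with $\langle x,Bx\rangle\geq0$ is maximal monotone, so $J^B_\lambda=(J+\lambda B)^{-1}J$ is defined on all of $E$. It is *inverse strongly monotone* if $\langle x,Bx\rangle\ge c\|Bx\|^2$ for some $c>0$.

A space is *near-Hilbert* if it has type $p$ for every $p<2$ and cotype $q$ for every $q>2$. This property is invariant under isomorphisms. A space is *finitely representable* in $Z$ if its finite-dimensional subspaces embed in $Z$ with distortion arbitrarily close to $1$. We consider two hypotheses:

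**(a)** $E$ is not near-Hilbert.

**(b)** $E$ has a 1-complemented subspace isometric to $\ell_2(X)$, where $X$ is not isometric to a Hilbert space.

The first lemma is the Maurey–Pisier theorem combined with the duality of type and cotype in K-convex spaces.

**Lemma 2.1** [17, 18] If $E$ is uniformly convex and not near-Hilbert, then $\ell_r$ is finitely representable in $E^*$ for some $r\in(1,\infty)$, $r\ne2$.

**Lemma 2.2** [19] Every separable subspace of a reflexive space is contained in a separable 1-complemented subspace.

**Lemma 2.3** [20] For $n\in\mathbb N$ and $\delta>0$ there is $R$ with the following property. Let $Z$ have a basis of length $R$ with basis constant at most $2$, and let $f:Z\to\mathbb R$ be 1-Lipschitz. Then $f$ has oscillation less than $\delta$ on the unit sphere of some $n$-dimensional block subspace.

The next lemma is a quantitative vector-valued form of a familiar way of embedding perturbed Euclidean norms in $L_r$; compare [21]. We write $|\cdot|$ for Euclidean norms.

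**Lemma 2.4** Let $1<r<\infty$ and $X_0\neq\{0\}$, and suppose that $r\neq2$ or that $X_0$ is not a Hilbert space. There is $c_0\in(0,\frac12]$ with the following property. If $P$ is a harmonic quartic form on $\mathbb R^d$ with $|P(w)|\le c_0d^{-2}|w|^4$, then
$$N(w)=|w|\big(1+P(w)/|w|^4\big)^{1/r}\tag{2.1}$$
is a norm, and $(\mathbb R^d,N)$ is finitely representable in $\ell_r(X_0)$.

**Proof** Let $\xi_1,\xi_2$ be independent standard Gaussian variables, and let $h_4(t)=t^4-6t^2+3$. We claim that for some $x,x'\in X_0$,
$$b:=\mathbb E\big[\|\xi_1x+\xi_2x'\|^rh_4(\xi_1)\big]\neq0.$$
Otherwise, the heat equation for the Gaussian density shows that $t\mapsto\mathbb E\|\sqrt t\,\xi_1x+\xi_2x'\|^r$ is affine for all $x,x'$. Taking $x'=0$ gives $r=2$. Letting $t\to0$ and $t\to\infty$ then gives $\mathbb E\|\xi_1x+\xi_2x'\|^2=\|x\|^2+\|x'\|^2$. Rotating $(\xi_1,\xi_2)$ by $\pi/4$ yields the parallelogram law, a contradiction.

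Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $Aw=\langle\xi,w\rangle x+\langle\xi',w\rangle x'$. For $|w|=1$, the mean value property gives
$$\mathbb E\big[P(\xi)e^{t\langle\xi,w\rangle-t^2/2}\big]=\mathbb EP(\xi+tw)=t^4P(w).$$
Hence the conditional expectation of $P(\xi)$ given $\langle\xi,w\rangle$ is $P(w)h_4(\langle\xi,w\rangle)$. By homogeneity and rotation invariance, for all $w\neq0$,
$$\mathbb E\big[\|Aw\|^rP(\xi)\big]=b|w|^{r-4}P(w),\qquad \mathbb E\big[\|Aw\|^r|\xi|^4\big]=b_d|w|^r,$$
where $0<b_d\le Cd^2$ by the Cauchy–Schwarz inequality. Therefore
$$N(w)^r=\mathbb E\big[\|Aw\|^r\big(|\xi|^4/b_d+P(\xi)/b\big)\big].$$
The weight is nonnegative if $c_0$ is small. Approximating the expectation by finite sums, uniformly on the unit sphere, proves the lemma. ∎

**Lemma 2.5** Let $E$ be uniformly convex and smooth, and assume (a) or (b). There are $r,X_0$ as in Lemma 2.4, a 1-complemented subspace $Y\subset E^*$, and subspaces $D_1\subset D_2\subset\cdots$ with dense union in $Y$, for which the following holds.

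Let $(H_K,N_K)$, $K\ge1$, be nonzero finite-dimensional spaces finitely representable in $\ell_r(X_0)$, and let $\delta_K>0$. Then there are linear maps $S_K:H_K\to Y$ of norm one such that
$$\|h+S_Kw'\|\le(1+\delta_K)\|h+S_Kw\|\tag{2.2}$$
whenever $N_K(w')\le N_K(w)$ and $h\in D_K+\sum_{M\le K+1,\,M\ne K}S_MH_M$.

**Proof** Under (b), $E^*$ has a 1-complemented subspace $Y=\ell_2(X^*)$. Take $r=2$ and $X_0=X^*$, and let $D_K$ consist of the first $K$ summands. Embed the spaces $H_K$ almost isometrically in disjoint groups of summands, the $K$-th group lying beyond $D_K$.

Under (a), take $X_0=\mathbb R$. Lemmas 2.1 and 2.2 give a separable 1-complemented $Y$ in which $\ell_r$ is finitely representable. Choose the $D_K$ finite-dimensional. Call a subspace $Z$ *$\delta$-round over* a subspace $G$ if
$$\|h+y'\|\le(1+\delta)\|h+y\|\qquad(h\in G,\ y,y'\in Z,\ \|y'\|\le\|y\|).$$
Taking $y'=-y$ shows that then $\|y\|\le(1+\delta)\|h+y\|$.

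Given $n,l$ and a small $\delta$, there is $R(n,l,\delta)$ such that every $(1+\delta)$-copy of $\ell_r^R$ has an $n$-dimensional block subspace that is $5\delta$-round over any prescribed $G$ with $\dim G\le l$. Indeed, apply Lemma 2.3 successively to the functions $y\mapsto\|h+y\|$, where $h$ runs through a $\delta$-net in the ball of radius $1/\delta$ of $G$. For $h$ in this ball and unit vectors $y,y'$ of the resulting subspace, we get $\|h+y'\|\le\|h+y\|+3\delta$. In particular $\|h+y\|\ge1-2\delta$. For larger $h$ the triangle inequality suffices. Convexity and homogeneity now give roundness.

At step $K$ use a sufficiently small $\delta$, decreasing with $K$, and choose $n_K$ so that $H_K$ embeds in $\ell_r^{n_K}$ with distortion at most $1+\delta$. Inductively put $G_K=D_K+\sum_{M<K}\tilde Z_M$. Choose a $(1+\delta)$-copy $\tilde Z_K$ of $\ell_r^{R_K}$ that is $5\delta$-round over $G_K$, where $R_K=R(n_K,\dim G_K+1,\delta)$.

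Fix a unit vector $y_{K+1}\in\tilde Z_{K+1}$. Choose a block subspace $Z_K\subset\tilde Z_K$ of dimension $n_K$ that is $5\delta$-round over $G_K+\mathbb Ry_{K+1}$. Roundness of $\tilde Z_{K+1}$ over $G_K+Z_K$ lets us exchange any of its vectors for a multiple of $y_{K+1}$ of the same norm, and back. Thus $Z_K$ is $O(\delta)$-round over $G_K+\tilde Z_{K+1}$. An almost isometric embedding $S_K:H_K\to Z_K$ of norm one now satisfies (2.2). ∎

From now on,
$$\varepsilon=10^{-8},\qquad s_j=2^{-\varepsilon j}.$$
We regard $\mathbb C$ as a real Euclidean plane. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are independent of all indices and of time.

**Lemma 2.6** Let $E,Y,D_K$ be as in Lemma 2.5. For all large $j$ there are real-linear maps $e_j,f_j:\mathbb C\to Y$ of norm at most one, and numbers $\eta_j\ge j^{-2}$ with $\sum\eta_j<\infty$, having the following properties. For summable complex sequences $(u_j),(v_j)$ put
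$$y=\sum_j(e_ju_j+f_jv_j),\qquad x=J^{-1}y,\qquad U_j=e_j^*x,\qquad V_j=f_j^*x.$$

(1) $|u_j|+|v_j|\le C\|y\|$ for all $j$, and $\min_{|u|=1}\|e_ju\|\to1$.

Suppose further that $k$ is large and
$$\|y\|\le2,\qquad |u_k|^2+|u_{k+1}|^2\ge\tfrac14,\qquad |u_j|+|v_j|\le4s_j\quad(j\ge k+2).\tag{2.3}$$
Write $s=s_k$ and $y^\circ=e_ku_k+e_{k+1}u_{k+1}$.

(2) There are numbers $\mu_j,g_j\ge0$ such that, for $|j-k|\le11\varepsilon k$,
$$\begin{aligned}U_j&=\mu_ju_j+g_ju_{j+1}^2v_j+2g_{j-1}u_{j-1}\bar u_j\bar v_{j-1}+O(s^{1000}),\\ V_j&=\mu_jv_j+g_ju_j\bar u_{j+1}^2+O(s^{1000}),\end{aligned}\tag{2.4}$$
with $\mu_j\le s^{-0.01}$ and $g_j\le s^{-0.01}\mu_j$. For $|j-k|\le2$, moreover, $\mu_j\le C$ and $g_j\le Ck^{-6}\mu_j$.

(3) $\|y^\circ\|\le\|y+d\|+Ck^{-3}$ for $d\in D_{K(k)}$ with $\|d\|\le1$, where $K(k)\to\infty$.

(4) If $\langle x,y-y^\circ\rangle\le k^{-3}$, then for $j=k-1,k$,
$$\mu_j\ge c,\qquad g_j\ge ck^{-6},\qquad|\mu_{j+1}/\mu_j-1|\le\eta_j.$$

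**Proof** *The blocks.* Put $\theta=10^{-4}$, fix a large integer $m_0$, and let $m_{K+1}=m_K^2$. Let $H_K$ consist of the families $w=(u_j,v_j)$ supported on $m_{K-1}\le j\le3m_K/\theta$, and put
$$P_K(w)=\sum_jj^{-6}\operatorname{Re}\big(u_j\bar u_{j+1}^2\bar v_j\big).$$
Each monomial is holomorphic or antiholomorphic in each variable, so $P_K$ is harmonic. Also $|P_K(w)|\le m_K^{-3}|w|^4$ and $\dim H_K=O(m_K)$. Thus (2.1) defines a norm $N_K$, and
$$\nabla N_K(w)=\big(1+O(m_K^{-3})\big)\frac w{|w|}+\Big(\frac1r+O(m_K^{-3})\Big)\frac{\nabla P_K(w)}{|w|^3},\tag{2.5}$$
where the factors in parentheses are real scalars. The Hessian of $N_K$ is $O(1/|w|)$. Take $S_K$ from Lemma 2.5 with $\delta_K=2^{-m_{K+1}}$.

*The weights.* For $\alpha,\beta\ge0$ and $0\le\tau\le1$, put
$$\Phi_K(\alpha,\beta)=\max\{\|S_Kw+S_{K+1}w'\|:N_K(w)\le\alpha,\ N_{K+1}(w')\le\beta\},\qquad\psi_K(\tau)=\Phi_K(1-\tau,\tau).$$
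The function $\psi_K$ is convex and lies between $\max(\tau,1-\tau)$ and $1$, so it is 1-Lipschitz.

With $m=m_K$, define a grid by $\tau_m=0$, $\tau_{m+1}=2^{-m}$ and
$$\tau_{j+1}=\tau_j+h_j,\qquad h_j=\min\{1/m,\ \theta\tau_j/2,\ \theta(1-\tau_j)/2\},$$
until $1-\tau_j\le2^{-m}$. All later grid values are $1$. Counting the steps shows that $\tau_j=1$ for $j\ge3m/\theta$. For $m_K\le j<m_{K+1}$ put
$$a_{K,j}=\frac{1-\tau_j}{\psi_K(\tau_j)},\qquad a_{K+1,j}=\frac{\tau_j}{\psi_K(\tau_j)},$$
and $a_{M,j}=0$ for all other $M$. These weights lie in $[0,1]$, and
$$a_{M,j\pm1}\le(1+\theta)a_{M,j}+s_j^{2500}.\tag{2.6}$$
The additive term covers the first and last jumps of the grid.

Define $e_j,f_j$, for $j\ge m_1$, by
$$y=\sum_MS_Mw^M,\qquad w^M=(a_{M,j}u_j,\ a_{M,j}v_j)_j.$$
Since $\Phi_K(a_{K,j},a_{K+1,j})=1$, these maps have norm at most one.

*Proof of (1).* By (2.2), $\|e_ju\|\ge(1+\delta_K)^{-2}|u|$ for $m_K\le j<m_{K+1}$. Taking $w'=0$ in (2.2) bounds all partial sums of $\sum S_Mw^M$ by $2\|y\|$. Hence $|w^M|\le C\|y\|$. Finally, each $j$ has a weight at least $\frac12$.

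*Proof of (2).* Iterating (2.6) gives
$$a_{M,j}\le(1+\theta)^{|j-k|}a_{M,k}+s^{2000}\qquad(|j-k|\le12\varepsilon k).$$
Call block $M$ *active* if $a_{M,k}\ge s^{1100}$. In this range of $j$, inactive blocks have weights at most $s^{1000}$, so they contribute only to the errors in (2.4). For an active block put $n_M=|w^M|$. Then $m_M\ge ck$, and (2.3) and (2.6) give
$$n_M\ge c\,a_{M,k},\qquad a_{M,j}\le C(1+\theta)^{|j-k|}n_M.\tag{2.7}$$

Let $\pi_M=S_M^*x/\|x\|$, and let $c_M\le1$ be its dual norm. The blocks beyond $M+1$ carry only indices $j>m_M^2$, so their contribution to $y$ has norm $O(2^{-ck^2})$. As $x/\|x\|$ norms $y$, (2.2) implies
$$\langle\pi_M,w^M\rangle\ge c_MN_M(w^M)-\delta,\qquad\delta=C2^{-ck^2}.$$
For $|h|\le n_M/2$, it follows that
$$\langle\pi_M-c_M\nabla N_M(w^M),h\rangle\le C|h|^2/n_M+\delta.$$
Hence $|\pi_M-c_M\nabla N_M(w^M)|\le C(\delta/n_M)^{1/2}\le s^{1000}$.

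Now (2.5) gives (2.4), with the following sums over the active blocks:
$$\begin{aligned}\mu_j&=\|y\|\sum_M\big(1+O(k^{-3})\big)c_M\frac{a_{M,j}^2}{n_M},\\ g_j&=\|y\|\,j^{-6}\sum_M\Big(\frac1r+O(k^{-3})\Big)c_M\frac{a_{M,j}^2a_{M,j+1}^2}{n_M^3}.\end{aligned}\tag{2.8}$$
The upper bounds follow from (2.7), since $(1+\theta)^{22\varepsilon k}\le s^{-0.004}$.

*Proof of (3).* Define $K=K(k)$ by $m_K\le k<m_{K+1}$, and put
$$b_M=\big(a_{M,k}^2|u_k|^2+a_{M,k+1}^2|u_{k+1}|^2\big)^{1/2},\qquad\beta=\Phi_K(b_K,b_{K+1})\asymp1.$$
Then $\|y^\circ\|\le\beta$ and $b_M\le N_M(w^M)+Ck^{-3}$.

Let $h=d+\sum_{M<K}S_Mw^M$. If $N_K(w)\le N_K(w^K)$ and $N_{K+1}(w')\le N_{K+1}(w^{K+1})$, then two applications of (2.2) give
$$\|h\pm(S_Kw+S_{K+1}w')\|\le\|y+d\|+Cs.$$
Using both signs removes $h$. Therefore
$$\|y^\circ\|\le\beta\le\|y+d\|+Ck^{-3}.\tag{2.9}$$

*Proof of (4).* The hypothesis, (2.4), (2.8) and (2.9) give the first inequality in
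$$\beta-Ck^{-3}\le\sum_Mc_Mb_M^2/n_M\le\sum_Mc_Mb_M\le\beta.\tag{2.10}$$
The others follow from $b_M\le n_M$ and the definition of $\Phi_K$. Thus $\sum c_Mb_M(1-b_M/n_M)=O(k^{-3})$.

For active $M$ and $|j-k|\le1$ we have $a_{M,j}\asymp b_M$. So we may replace $n_M$ by $b_M$ in $\mu_{k-1},\mu_k,\mu_{k+1},k^6g_{k-1},k^6g_k$, with error $O(k^{-3})$. This proves the lower bounds.

If only one block is active, its weights at $k-1,k,k+1$ are $1+O(s)$. Both ratios in (4) are then $1+O(k^{-3})$, and we put $\sigma_k=0$.

Suppose that both blocks are active. Then $h_{k-1}\asymp h_k\asymp h_{k+1}$. Put
$$\tau^*=b_{K+1}/(b_K+b_{K+1})\in[\tau_k,\tau_{k+1}],\qquad\chi(\tau)=\psi_K(\tau)-c_K(1-\tau)-c_{K+1}\tau.$$
The function $\chi$ is convex and nonnegative, and $\chi(\tau^*)=O(k^{-3})$ by (2.10). Let $\nu_k$ be the increase of the right derivative of $\psi_K$ over $[\tau_{k-1},\tau_{k+2}]$. Comparison with the secants from $\tau^*$ to the endpoints gives $|\chi'|\le\nu_k+Ck^{-3}/h_k$ on this interval. Hence
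$$\chi(\tau_j)\le C(k^{-3}+h_k\nu_k)\qquad(|j-k|\le1).$$

With $a_M^*=b_M/\beta$, substitute
$$a_{M,j}^2/a_M^*=2a_{M,j}-a_M^*+(a_{M,j}-a_M^*)^2/a_M^*$$
in the formula for $\mu_j$. Since $\sum_Mc_Ma_{M,j}=1-\chi(\tau_j)/\psi_K(\tau_j)$, we obtain, for $|j-k|\le1$,
$$\frac{\beta\mu_j}{\|y\|}=1+O(k^{-3}+\sigma_k),\qquad\sigma_k=h_k\nu_k+\frac{h_k^2}{\min(\tau_k,1-\tau_k)}.$$

Over the $K$-th grid, the terms $h_k\nu_k$ sum to at most $6/m_K$. The remaining terms sum to $O(m_K^{-1/2})$, because $h_k^2\le\min(\tau_k,1-\tau_k)/m_K$ and $\min(\tau,1-\tau)^{-1/2}$ is integrable. So $\eta_j=j^{-2}+C(\sigma_j+\sigma_{j+1})$ has the required properties. ∎

## 3. The Main Results

Consider the relaxed proximal point algorithm
$$x_{n+1}=J^{-1}\big[(1-\alpha_n)Jx_n+\alpha_nJJ^B_{\lambda_n}x_n\big],\qquad n\ge1,\tag{3.1}$$
under the conditions
$$0<\alpha_n\le1,\qquad0<\lambda_n\le\Lambda,\qquad\sum_n\alpha_n\lambda_n=\infty.\tag{3.2}$$

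**Theorem 3.1** Let $E$ be a uniformly convex smooth Banach space satisfying (a) or (b), and let $\Lambda>0$. There are a nuclear, linear, inverse strongly monotone operator $B:E\to E^*$ and a point $x_1\neq0$ such that, for all parameters satisfying (3.2), the sequence (3.1) has the following properties:

(1) $x_n$ converges weakly to $0=\Pi_{B^{-1}(0)}x_1$;

(2) $\|x_n\|\ge\frac12\|x_1\|$ for all $n$.

In particular, no subsequence converges strongly.

**Proof** By scaling $B$, we may assume $\Lambda=1$. The proof has six steps.

**Step 1** We define $B$ and interpolate the iterates.

Take $e_j,f_j,\eta_j$ from Lemma 2.6, and put
$$\omega_j=2^{-j}\prod_{l\ge j}(1+2\eta_l),\qquad\text{so that}\qquad\omega_j=2(1+2\eta_j)\omega_{j+1}.$$
Fix a sufficiently large $k_0$. The constants below do not depend on $k_0$. Define
$$Bx=\sum_{j\ge k_0}\omega_j\Big[e_j\big((s_j^3-i)e_j^*x\big)+f_jf_j^*x\Big],\qquad Jx_1=e_{k_0}1+\sum_{j>k_0}e_js_j,$$
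where $i$ is the imaginary unit. Then $B$ is nuclear, $0<\|x_1\|\le\frac32$, and
$$\langle x,Bx\rangle=\sum_{j\ge k_0}\omega_j\big(s_j^3|e_j^*x|^2+|f_j^*x|^2\big)\ge c\|Bx\|^2.\tag{3.3}$$
The inequality follows from Cauchy–Schwarz and $\sum\omega_js_j^{-3}<\infty$. By (3.3), $Jx_1$ annihilates $B^{-1}(0)$, so $\Pi_{B^{-1}(0)}x_1=0$.

Let $p_n=J^B_{\lambda_n}x_n$. Then
$$Jp_n=Jx_n-\lambda_nBp_n,\qquad Jx_{n+1}=Jx_n-\alpha_n\lambda_nBp_n.$$
Pairing the first identity with $p_n$ gives $\|p_n\|^2+2\lambda_n\langle p_n,Bp_n\rangle\le\|x_n\|^2$. By convexity,
$$\|x_{n+1}\|^2\le\|x_n\|^2-2\alpha_n\lambda_n\langle p_n,Bp_n\rangle.\tag{3.4}$$

Put $t_1=0$ and $t_{n+1}=t_n+\alpha_n\lambda_n$. Let $p(t)=p_n$ on $[t_n,t_{n+1})$, and let $y(t)$ be the piecewise affine function with $y(t_n)=Jx_n$. Then $\dot y=-Bp$ on $[0,\infty)$, and
$$\|p(t)\|\le2,\qquad\int_0^\infty\langle p,Bp\rangle\,dt\le2.\tag{3.5}$$

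Write $y(t)=\sum(e_ju_j(t)+f_jv_j(t))$. With $U_j=e_j^*p$ and $V_j=f_j^*p$,
$$\dot u_j=\omega_j(i-s_j^3)U_j,\qquad\dot v_j=-\omega_jV_j\qquad(j\ge k_0).\tag{3.6}$$
Coordinates with $j<k_0$ vanish identically and need no estimates. All coordinates are bounded by Lemma 2.6(1). The $j$-th coordinates move with speed $O(2^{-j})$, and they differ from those of $Jp(t)$ by $O(2^{-j})$. Derivatives are understood almost everywhere.

**Step 2** We set up an induction.

Let $T_{k_0}=0$, and let $T_{k+1}$ be the first time after $T_k$ at which $|u_k|=s_k^{30}$. We call $[T_k,T_{k+1}]$ *stage $k$*, and during this stage we write $s=s_k$ and $\omega=\omega_k$. Put
$$F_j=u_j\bar u_{j+1}^2,\qquad G_j=|F_j|+s_j^{400}.$$
We claim that every stage is finite and that, throughout stage $k$:

- **(H1)** $t-T_k\le s^{-5/2}/\omega$;
- **(H2)** $|u_k|^2+|u_{k+1}|^2\ge\frac12$ and $|u_{k+1}|\ge s/4$;
- **(H3)** $s_j/2\le|u_j|\le2s_j$ and $|v_j|\le s_j$ for $j\ge k+2$;
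- **(H4)** $|u_j|,|v_{j-1}|\le3s_j^{30}$ for $(1-10\varepsilon)k\le j<k$;
- **(H5)** $|v_j|\le k^{-4}G_j$ for $j=k-1,k$.

We also claim that at time $T_k$,
$$|v_j|\le k^{-5}G_j\ \ (j=k-1,k),\qquad|u_{k-2}|\le2s_{k-2}^{30},\qquad|v_{k-2}|\le s_{k-1}^{30}.\tag{3.7}$$

These statements hold at time $0$. Assume them for the earlier stages and at $T_k$. Consider the largest interval starting at $T_k$ on which (H1)–(H5) hold and $|u_k|\ge s^{30}$. We will improve all of (H1)–(H5) strictly on this interval, uniformly in $j$. It must therefore end at $T_{k+1}$, where we will check the conditions for the next stage.

On this interval $t\le2s^{-5/2}/\omega$, and $Jp(t)$ satisfies (2.3). Replacing its coordinates by those of $y(t)$ changes (2.4) by $O(2^{-k/2})$. Hence we may use (2.4) in (3.6), with piecewise constant coefficients $\mu_j(t),g_j(t)$. In particular, if
$$\Psi_j=2\omega_jg_j\operatorname{Im}(\bar F_jv_j),$$
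then for $|j-k|\le1$,
$$\frac d{dt}|u_j|^2=-\Psi_j+\frac{\Psi_{j-1}}{1+2\eta_{j-1}}+O\big(\omega s^3|u_j||U_j|+\omega s^{1000}\big).\tag{3.8}$$
Thus $\Psi_j$ is the energy flux from $u_j$ to $u_{j+1}$.

For $|j-k|\le10\varepsilon k+1$ we also have
$$\frac d{dt}|v_j|\le\omega_j\big(-\mu_j|v_j|+g_j|F_j|+Cs^{1000}\big),\tag{3.9}$$
$$\Big|\frac d{dt}|u_j|+\omega_js_j^3\mu_j|u_j|\Big|\le C\omega_j\big(g_j|u_{j+1}|^2|v_j|+g_{j-1}|u_{j-1}u_jv_{j-1}|+s^{1000}\big).\tag{3.10}$$

**Step 3** We estimate the small coordinates.

If $j>(1+10\varepsilon)k$, the speed bound gives
$$|u_j-s_j|+|v_j|\le C2^{k-j}s^{-5/2}\le s_j^5.\tag{3.11}$$
If $k+2\le j\le(1+10\varepsilon)k$, then $g_j|F_j|\le\mu_js_j^{2.95}$. Above the level $s_j^{2.95}$, only the error term in (3.9) can increase $|v_j|$. Summing these errors over the stages gives
$$|v_j|\le s_j^{2.9}\qquad(j\ge k+2).\tag{3.12}$$
Let $\rho(t)=\max_{[T_k,t]}|u_{k+1}|\ge s/4$. The same argument, with $g_{k+1}\le Ck^{-6}\mu_{k+1}$, gives
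$$|v_{k+1}|\le2s^{2.9}+Ck^{-6}s^2\rho\le Cs^{1.9}\rho.\tag{3.13}$$

In the range of (H4) we have $\omega_{j-1}\le Cs^{-10}\omega$ and $s_j^{30}\le s^{29}$. By (3.9) and (3.10), the derivatives of $|u_j|$ for $j\le k-2$, and of $|v_{j-1}|$ for $j\le k-1$, are at most $\omega s^{18}s_j^{30}$. These quantities increase by at most $s^{15}s_j^{30}$ in stage $k$. Summing over the stages and using (3.7) improves (H4), except for the bound on $u_{k-1}$.

**Step 4** We show that the fluxes $\Psi_{k-1}$ and $\Psi_k$ point forward, up to small errors.

Call a time in stage $k$ *good* if $\langle p,Bp\rangle\le\omega s^{-2}$. By (3.5), the other times have measure at most $2s^2/\omega$.

For $j<(1-10\varepsilon)k$ we have $\omega_js_j^3\ge c\omega s^{-7}$. At good times, (3.3) therefore gives
$$\sum_{k_0\le j<(1-10\varepsilon)k}(|U_j|+|V_j|)\le Ck^{1/2}s^{5/2}.$$
By (H3)–(H5) and (3.13), the remaining coordinates other than $u_k,u_{k+1}$ have total size $O(k^{-4})$. Hence Lemma 2.6(4) applies to $Jp(t)$ at good times.

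Let $j\in\{k-1,k\}$, and put $\Delta_j=\omega_j\mu_j-2\omega_{j+1}\mu_{j+1}$. Then $\Delta_j=O(\omega)$ at all times, while
$$\mu_j\asymp1,\qquad g_j\asymp k^{-6},\qquad\Delta_j\asymp\omega\eta_j\qquad\text{at good times}.\tag{3.14}$$
The product rule and (2.4) give
$$|\dot F_j-i\Delta_jF_j|\le C\omega k^{-6}G_j.\tag{3.15}$$
Only the contribution of $g_{j+1}u_{j+2}^2v_{j+1}$ needs comment. For $j=k$, use $|u_{k+2}|^2\le|u_{k+1}|$. For $j=k-1$, use $|v_k|\le C|u_k|+s^{400}$.

Define $q$ by
$$\dot q=-(\omega_j\mu_j+i\Delta_j)q-\omega_jg_j,\qquad q(T_k)=0.$$
Then
$$q(t)=-\int_{T_k}^t\omega_jg_j(t')\exp\Big(-\int_{t'}^t\omega_j\mu_j\Big)\exp\Big(-i\int_{t'}^t\Delta_j\Big)dt'.$$
By (3.14), the first exponential is at most $Ce^{-c\omega(t-t')}$. It is at least $c$ when $t-t'\le1/\omega$. Up to an error $O(s^2)$, the angle $\int_{t'}^t\Delta_j$ lies between $c\omega\eta_j(t-t')$ and $C\omega\eta_j(t-t')$. Thus $|q|\le Ck^{-6}$. Using $\sin\vartheta\ge\vartheta-\vartheta^2$, we also get
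$$\operatorname{Im}q\ge k^{-6}(c\eta_j-C\eta_j^2-Cs^2)\ge ck^{-8}\qquad(t\ge T_k+1/\omega).\tag{3.16}$$

The remainder $\zeta=v_j-qF_j$ satisfies
$$\dot\zeta=-\omega_j\mu_j\zeta-q(\dot F_j-i\Delta_jF_j)+O(\omega s^{1000}).$$
Since $|\dot G_j|\le C\omega k^{-6}G_j$ by (3.15), it follows that
$$\frac d{dt}\frac{|\zeta|}{G_j}\le-(\omega_j\mu_j-C\omega k^{-6})\frac{|\zeta|}{G_j}+C\omega k^{-12}.$$
Together with (3.7) and (3.14), this yields
$$|\zeta|\le C\big(k^{-12}+k^{-5}e^{-c\omega(t-T_k)}\big)G_j.\tag{3.17}$$
In particular, (H5) is improved.

Call a time *exceptional* if it is not good or precedes $T_k+k/\omega$. The exceptional times have measure at most $2k/\omega$. By (H5), (3.16) and (3.17),
$$\begin{aligned}|\Psi_j|&\le C\omega k^{-10}|F_j|G_j&&\text{at all times},\\ \Psi_j&\ge c\omega k^{-14}|F_j|^2-C\omega s^{400}&&\text{at nonexceptional times}.\end{aligned}\tag{3.18}$$

Apply (3.8) with $j=k-1$. Here $|u_{k-1}|+|U_{k-1}|=O(s^{30})$ and $\Psi_{k-2}=O(\omega s^{90})$. By (3.18), $|u_{k-1}|^2$ increases by at most $C(k^{-9}+s^{1/2})s^{60}$ during the stage. Therefore
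$$|u_{k-1}|\le2s_{k-1}^{30},\tag{3.19}$$
which completes the improvement of (H4).

**Step 5** We show that the energy passes from $u_k$ to $u_{k+1}$, and close the induction.

Put $a=|u_k|^2$, $b=|u_{k+1}|^2$ and $\kappa=\Psi_k/(ab^2)$. Since $|F_k|\ge cs^{32}$, (3.18) shows that $|\kappa|\le C\omega k^{-10}$ always and that $\kappa\ge c\omega k^{-14}$ at nonexceptional times. The integral of the negative part of $\kappa$ is thus $O(k^{-9})$.

We have $|U_j|\le C|u_j|$ for $j=k,k+1$, and $|\Psi_{k-1}|\le C\omega s^{30}a$. By (3.13) and (H2), also $|\Psi_{k+1}|\le C\omega s^{2.9}b$. So (3.8) becomes
$$\frac{\dot a}a=-\kappa b^2+O(\omega s^{2.9}),\qquad\frac{\dot b}b=\frac{\kappa ab}{1+2\eta_k}+O(\omega s^{2.9}).\tag{3.20}$$

By (H1), the quantity $a+(1+2\eta_k)b$ changes by $O(s^{0.4})$ during the stage. At its end, $a=s^{60}$. Summing the losses over the stages gives
$$a+b\ge1-C\sum_{l\ge k_0}(\eta_l+s_l^{0.4})\ge\tfrac34.\tag{3.21}$$
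Moreover, (3.20) shows that $b$ never falls below half of an earlier value in the stage. Since $|u_{k+1}(T_k)|\ge s_{k+1}/2$, both parts of (H2) are improved.

While $b\le\frac14$, we have $a\ge\frac14$. By (3.20), starting from a value $b_0$, the function $b$ doubles or reaches $\frac14$ within time $Ck^{14}/(\omega b_0)$. Once $b$ has reached $\frac14$, it stays above $\frac18$, and $a$ falls to $s^{60}$ within a further time $Ck^{15}/\omega$. Adding the doubling times, we conclude that
$$\text{after a time at which }b=b_0,\text{ the interval lasts at most }Ck^{15}/(\omega b_0).\tag{3.22}$$
Since $b(T_k)\ge s^2/16$, this improves (H1).

For $k+2\le j\le(1+10\varepsilon)k$, the estimates (3.10), (3.12) and (3.13) give
$$\Big|\frac d{dt}|u_j|\Big|\le C\omega s_j\big(s^{2.9}+s^{1.9}\rho^2\big).$$
By (3.22), the inequality $\rho^2>s$ holds for a time at most $Ck^{15}/(\omega s)$. Hence $|u_j|/s_j$ changes by $O(s^{0.4})$ during the stage. Summing over the stages and using (3.11) and (3.12) improves (H3).

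Thus $T_{k+1}$ is finite. The upper bound on $|\kappa|$ and (3.20) give
$$T_{k+1}-T_k\ge k^2/\omega.\tag{3.23}$$
At $T_{k+1}$, therefore, (3.17) gives $|v_k|\le Ck^{-6}G_k$. Since $|F_{k+1}|\ge cs^2$ at this time, (3.13) gives $|v_{k+1}|\le Ck^{-6}G_{k+1}$. Also $|v_{k-1}|\le Cs^{60}$ by (H5). With (3.19), this proves (3.7) for $k+1$. The bounds already obtained give (H1)–(H5) at the start of stage $k+1$, and the induction is complete.

**Step 6** We prove (1) and (2).

By (3.4), $\|x_n\|$ decreases to a limit $\ell$, and $\|y(t)\|\le\|x_n\|$ for $t\ge t_n$. By (3.23), $T_k\to\infty$. At $T_k$ we have $|u_{k+1}|\le2s_{k+1}$. Hence (3.21) and parts (1) and (3) of Lemma 2.6 give $\ell\ge\sqrt3/2$. This proves (2).

Let $t_n$ lie in stage $k$, and write $y^\circ(t)=e_ku_k(t)+e_{k+1}u_{k+1}(t)$. There is a good time $t'$ in the same stage with $|t'-t_n|\le3s^2/\omega$. By the speed bound, $y^\circ(t')-y^\circ(t_n)\to0$ as $n\to\infty$.

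By (3.3), $Bp(t')\to0$, so $\|p(t')\|\to\ell$. Step 4 showed that $\langle p(t'),Jp(t')-y^\circ(t')\rangle\to0$. It follows that $\|y^\circ(t_n)\|\ge\ell-o(1)$. Lemma 2.6(3) now gives
$$\liminf_n\big(\|Jx_n+d\|-\|Jx_n\|\big)\ge0\qquad\Big(d\in\bigcup_KD_K,\ \|d\|\le1\Big).$$
Apply this to $\pm\tau d$ and let $\tau\to0$. Uniform smoothness of $E^*$ yields $\langle x_n,d\rangle\to0$, and by density this holds for all $d\in Y$.

Finally, let $P$ be a norm-one projection of $E^*$ onto $Y$. Since $Jx_n\in Y$, strict convexity of $E$ gives $P^*x_n=x_n$. Thus $\langle x_n,d\rangle=\langle x_n,Pd\rangle\to0$ for every $d\in E^*$, which proves (1). ∎

**Corollary 3.2** Let $E=L_p(\mu;X)$, where $1<p<\infty$, $L_p(\mu)$ is infinite-dimensional, and $X\ne\{0\}$ is uniformly convex and smooth. Fix $\lambda_n=\lambda>0$ and $\alpha_n\in[\delta,1]$ with $\delta>0$. Then (3.1) converges strongly for every bounded linear monotone $B$ and every $x_1$ if and only if $E$ is a Hilbert space.

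**Proof** The space $E$ has a 1-complemented subspace isometric to $\ell_p(X)$. If $E$ is not a Hilbert space, it satisfies (a) or (b), and Theorem 3.1 applies.

If $E$ is a Hilbert space, $R=J_\lambda^B$ is linear and firmly nonexpansive, so $(I-R)x_n\to0$ for every $x_1$. The linear contractions $x_1\mapsto x_n$ commute with $I-R$. They therefore tend to zero on its range, and they fix its kernel. These two subspaces have dense sum. ∎

The skew part of $B$ is essential in Theorem 3.1. The next proposition shows this, using the summation device of Jones [22]. Its hypothesis holds for all bounded symmetric monotone operators; compare [13].

**Proposition 3.3** Let $E$ be uniformly convex and smooth, and let $B$ be bounded, linear and monotone. Suppose that
$$|\langle x,By\rangle|^2\le C\langle x,Bx\rangle\langle y,By\rangle\qquad(x,y\in E).$$
Then, under (3.2), the sequence (3.1) converges strongly to $\bar x=\Pi_{B^{-1}(0)}x_1$.

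**Proof** Put $p_n=J^B_{\lambda_n}x_n$, $h_n=\alpha_n\lambda_n$, $b_n=\langle p_n,Bp_n\rangle^{1/2}$ and $\Sigma_n=1+\sum_{l\le n}h_lb_l$. The argument for (3.4) applies and gives $\sum h_nb_n^2<\infty$.

If $b_n\Sigma_n\ge c$ eventually, then $\sum(\Sigma_n-\Sigma_{n-1})/\Sigma_n<\infty$. Then $\Sigma_n$ is bounded and $b_n$ is bounded away from zero, contradicting $\sum h_n=\infty$. So $b_n\Sigma_n\to0$ along a subsequence. Along it, $\langle p_n,d\rangle\to0$ for every $d\in\overline{B(E)}=(\ker B)^\perp$.

Since $Jx_1-J\bar x\in(\ker B)^\perp$, along this subsequence
$$\tfrac12\phi(\bar x,p_n)\le\langle p_n-\bar x,Jp_n-J\bar x\rangle\le\langle p_n,Jx_1-J\bar x\rangle+Cb_n\Sigma_n\to0.$$
As $\|Jx_n-Jp_n\|\le Cb_n$, also $\phi(\bar x,x_n)\to0$ along it. The sequence $\phi(\bar x,x_n)$ is nonincreasing, because $\langle\bar x,Jx_n\rangle$ is constant and (3.4) holds. Hence $\phi(\bar x,x_n)\to0$, and uniform convexity gives $x_n\to\bar x$. ∎

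**Remark 3.4** Hypothesis (a) is invariant under renorming. Theorem 3.1 thus applies to the infinite-dimensional Lebesgue spaces and Schatten classes with exponent $p\in(1,\infty)\setminus\{2\}$, under any equivalent uniformly convex smooth norm. We do not know whether it extends to every infinite-dimensional uniformly convex smooth space that is not a Hilbert space. For example, it does not cover the $\ell_2$-sum of $\ell_2$ and a single non-Euclidean plane.

## 4. Application to split feasibility and split null point problems

Theorem 3.1 of [10] gives strong convergence of (1.4) followed by the shrinking projection. We now show that this projection is needed within the class of spaces considered there, even when the data are linear and the solution is unique.

**Theorem 4.1** For every $\eta>0$ and $\lambda>0$ there are

- a 2-uniformly convex and 2-uniformly smooth space $E_1$ that is $(1+\eta)$-isomorphic to $\ell_2$,
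- an injective nuclear linear monotone operator $B:E_1\to E_1^*$, and
- a point $x_1\in E_1$,

with the following property. Let $E_2$ be smooth, strictly convex and reflexive, let $L:E_1\to E_2$ be bounded and linear, and let $T=I$. Then $0$ is the only solution of (1.3). For every $\gamma>0$ and all $\alpha_n\in[\delta,1]$ with $\delta>0$, the iteration (1.4) with $x_{n+1}=y_n$ converges weakly to $0$, but $\|x_n\|\ge\frac12\|x_1\|>0$ for all $n$.

**Proof** Let $X$ be $\mathbb R^2$ with
$$\|(a,b)\|^2=a^2+b^2+\eta(a^4+b^4)^{1/2}.$$
This is not a quadratic form, and away from $0$ its Hessian lies between $2I$ and $(2+6\eta)I$. Hence $E=\ell_2(X)$ is 2-uniformly convex, 2-uniformly smooth and $(1+\eta)$-isomorphic to $\ell_2$. It satisfies (b).

Take an operator $B_0$ and a starting point from Theorem 3.1, with $\Lambda=\lambda$, and put $E_1=E/\ker B_0$. This quotient is infinite-dimensional and inherits the three geometric properties. By (3.3), $B_0$ induces an injective nuclear monotone operator $B$ from $E_1$ to $E_1^*=(\ker B_0)^\perp$.

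The functionals $Jx_n$ and $Jp_n$ lie in $(\ker B_0)^\perp$. So the quotient map preserves the norms and duality images of $x_n$ and $p_n$, and it carries the orbit for $B_0$ to an orbit for $B$. Since $T=I$, (1.4) gives $z_n=x_n$, and the iteration is (3.1). ∎

The split null point problem asks for $0\in B_1x^*$ and $0\in B_2(Lx^*)$. Theorem 4.1 applies to it with $B_1=B$ and $B_2=0$, since the resolvent of $B_2$ is then the identity.
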